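# Unit Tables: An Elementary Proof of the Policy Contrast Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of COVER (Anonymous, Theorem 1) concerns two frozen policies under a linear value model. It states that the executed actions determine the policy contrast exactly when their feature rows span the policies' feature difference. The original proof of necessity invokes the duality between row space and kernel, which is the same assertion in different notation. This note proves necessity directly. Discard actions until none can be spared. Each survivor then supplies a value table equal to one on that action and zero on the other survivors, and the contrasts of these tables are the certificate. The proof uses no rank, dimension, orthogonal complement, elimination, or extension theorem.

The argument is more elementary than COVER's, but it is a variant of a textbook proof of about the same length. I therefore fall short of a proof strictly simpler than every known one. The note also removes Gottlieb's rank theorem from the proof of COVER's phase law, and the gadget from its NP-completeness proof.

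## 1 The problem: why must an identified contrast have a linear certificate?

Suppose an evaluator executes some of the legal actions and finds that the outcomes always settle the difference between two routing policies. This says only that the difference is *some* function of the outcomes. COVER's theorem says that it is a fixed weighted sum of them. A proof has to produce the weights.

Fix a task and a downstream stack, and drop both from the notation. Let $\mathcal U$ be the finite set of legal actions, with features $\phi(a)\in\mathbb R^q$. The admissible value tables form the vector space

$$\mathcal V=\{V_\theta:\theta\in\mathbb R^q\},\qquad V_\theta(a)=\phi(a)^\top\theta. \tag{1}$$

Two policies $\pi,\rho$, deterministic or stochastic, have contrast and feature difference

$$\Delta(V)=\sum_{a\in\mathcal U}\bigl(\pi(a)-\rho(a)\bigr)V(a),\qquad g=\sum_{a\in\mathcal U}\bigl(\pi(a)-\rho(a)\bigr)\phi(a). \tag{2}$$

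Thus $\Delta$ is linear and $\Delta(V_\theta)=g^\top\theta$. For a support $O\subseteq\mathcal U$, let $\Phi_O$ be the matrix with rows $\phi(a)^\top$, $a\in O$. The observations are $y_O=\Phi_O\theta$.

As in COVER, the support $O$ **identifies** $\Delta$ if any two tables in $\mathcal V$ that agree on $O$ have the same contrast. The question of this note is:

> Can the weights be read off from this definition alone?

They can, by applying the definition to a minimal identifying support and to each of its one-action deletions.

## 2 Related work and novelty boundary

The theorem is the classical estimability criterion for linear models (Searle, 1971), as COVER acknowledges. COVER's necessity proof asserts that if $g$ lies outside the row span, then some $v\in\ker\Phi_O$ has $g^\top v\ne0$. This is correct and standard, but the existence of $v$ is the entire difficulty. Several other short proofs also rest on a prior theorem.

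| Proof | What supplies necessity |
|---|---|
| COVER, Appendix A.2 | The row space is the orthogonal complement of the kernel |
| Rudin (1991, Lemma 3.9) | A linear functional on a subspace extends to the whole space |
| von Stengel (2023, Lemma 1) | Bases exist, and row rank equals column rank |
| Hoffman & Kunze (1971, §3.6) | A one-functional lemma, then induction by restriction to a kernel |
| Conway (1990, Proposition A.1.4) | A minimal subfamily with the same common kernel |
| This note | A minimal subfamily that still identifies the target |

Conway's proof is the closest, and the simplest that I know. It removes functionals whose deletion leaves the common kernel unchanged, chooses vectors dual to the remaining ones, and evaluates the target on those vectors. **That dual-vector idea is the one used here, and it is not mine.** My change is to minimize with respect to identification itself, so that the hypothesis, the deletion rule and the final step all use one notion. Passing to a minimal subsystem also drives the proof of Farkas' lemma by Conforti, Di Summa and Zambelli, presented by von Stengel (2023, §10). The textbook proofs and their numbering are cited from memory.

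The two secondary proofs also have precedents. The inclusion-matrix rank behind the phase law is due to Gottlieb (1966) and Kantor (1972). The paired differences used to derive it below underlie the null designs of Graver & Jurkat (1973) and Graham et al. (1980), and I claim no priority for that induction. The hardness proof adapts the exact-cover reduction for sparse linear systems (Natarajan, 1995), adding singleton teams so that the target becomes a policy difference.

## 3 The unit-table construction

### 3.1 Reading the certificate from a minimal support

A four-action example shows the mechanism. Take

$$\phi(a_1)=[1,0,0],\quad \phi(a_2)=[1,2,0],\quad \phi(a_3)=[1,0,1],\quad \phi(a_4)=[1,1,0].$$

Let $\pi$ choose $a_4$ and let $\rho$ choose $a_1$, so the contrast is $\theta_2$. Execute $a_1,a_2,a_3$. Action $a_3$ can be discarded, although its row is independent of the other two. Neither remaining action can be discarded.

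On the survivors $(a_1,a_2)$, the table with $\theta=[1,-.5,0]$ reads $(1,0)$ and has contrast $-.5$. The table with $\theta=[0,.5,0]$ reads $(0,1)$ and has contrast $.5$. Call these *unit tables*. Combining them with coefficients $y_{a_1},y_{a_2}$ reproduces the surviving observations, so $\Delta=-.5y_{a_1}+.5y_{a_2}$.

Minimality always forces unit tables to exist, and this yields the full theorem.

**Theorem 1 (Policy contrast certificate; COVER, Theorem 1).** *A support $O$ identifies $\Delta$ if and only if $g\in\operatorname{rowspan}(\Phi_O)$, that is, if and only if $\Phi_O^\top\lambda=g$ for some $\lambda\in\mathbb R^O$. Every such $\lambda$ satisfies*

$$\Delta(V_\theta)=\lambda^\top y_O\qquad\text{for all }\theta\in\mathbb R^q. \tag{3}$$

The rows may be zero, repeated or dependent, and $O$ may be empty. Appendix A.1 gives the proof.

### 3.2 Universal supports and coalition structure

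Let $\Pi_{\rm all}$ be the family of all deterministic policies. Call a support *universal* if it identifies every difference $V(a)-V(b)$, and write $\kappa(\Pi_{\rm all})$ for the least size of such a support. For this target, the unit tables form a basis of $\mathcal V$.

**Corollary 1 (Universal support size).** *If $\mathcal V$ contains a nonconstant table, then every inclusion-minimal universal support has exactly $\dim\mathcal V$ actions.*

In particular, starting from $\mathcal U$ and deleting dispensable actions in any order gives an optimal universal support.

Now let the actions be the $k$-subsets of $[n]=\{1,\dots,n\}$. The $d$-additive class is spanned by the tables $z_T(A)=\mathbf 1\{T\subseteq A\}$ with $|T|\le d$.

**Corollary 2 (Phase law; COVER, Corollary 2).** *Let $1\le d\le k<n$ and $s=\min\{k,n-k\}$. For the $d$-additive class,*

$$\kappa(\Pi_{\rm all})=\min\left\{\binom nk,\binom nd\right\}=\begin{cases}\binom nd,&d<s,\\[2pt] \binom nk,&s\le d\le k.\end{cases} \tag{4}$$

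If $k=n$, there is only one action and $\kappa=0$, as COVER's appendix also notes. Appendix A.2 proves both corollaries, and Appendix A.3 treats the complexity of support design.

## 4 Scope and conclusion

Theorem 1 needs only the definition of identification, linearity, and a minimal subset of a finite set. Each certificate weight is the contrast of a table that is one on the corresponding action and zero on the rest of that minimal support.

Relative to COVER, this removes the one substantive fact that the proof imports. Relative to Conway, it changes the deletion rule and keeps the remaining steps, so I regard the two proofs as equally simple. The proofs of the phase law and of hardness are simplifications of COVER's arguments by classical means. Nothing here bears on COVER's experiments or on whether a feature map fits a real task.

## AI use statement

This note was written by an AI system. Its proofs have not been machine-checked or independently refereed.

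## A Formal identification details

### A.1 Why a minimal support supplies the weights

**Proof of Theorem 1.** If $\Phi_O^\top\lambda=g$, then $\Delta(V_\theta)=g^\top\theta=\lambda^\top\Phi_O\theta=\lambda^\top y_O$. This proves sufficiency and Equation 3.

Conversely, suppose $O$ identifies $\Delta$, and take an inclusion-minimal $S\subseteq O$ that does so. For each $a\in S$, minimality gives two tables that agree on $S\setminus\{a\}$ and have different contrasts. They differ at $a$, because $S$ identifies $\Delta$. Scaling their difference gives a table $E_a\in\mathcal V$ equal to $1$ at $a$ and $0$ on $S\setminus\{a\}$.

Every $V\in\mathcal V$ agrees on $S$ with $\sum_{a\in S}V(a)E_a$, so the two have the same contrast:

$$\Delta(V)=\sum_{a\in S}\Delta(E_a)\,V(a). \tag{5}$$

Put $V=V_\theta$ and compare coefficients of $\theta$ to get $g=\sum_{a\in S}\Delta(E_a)\phi(a)$. □

Empty sums are zero, so the case $S=\varnothing$ is included.

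### A.2 Universal supports and interaction order

**Proof of Corollary 1.** Let $S$ be an inclusion-minimal universal support. It is nonempty, since it must distinguish a nonconstant table from the zero table. Apply the construction of Appendix A.1 with the vector of all pairwise differences in place of $\Delta$. This gives unit tables $E_a$, $a\in S$, which are linearly independent because of their values on $S$.

For $V\in\mathcal V$, the table $V-\sum_{a\in S}V(a)E_a$ agrees on $S$ with the zero table. All its pairwise differences therefore vanish, so it is constant. The constant is zero because $S$ is nonempty. Hence the $E_a$ form a basis of $\mathcal V$. □

**Proof of Corollary 2.** The table $z_{\{1\}}$ is nonconstant, so by Corollary 1 it suffices to compute $\dim\mathcal V$.

*Case $d\ge s$.* On the $k$-subsets, the indicator of a single team $A$ equals both $z_A$ and $\prod_{i\notin A}(1-z_{\{i\}})$. One of these expressions has degree $s\le d$. Thus $\mathcal V$ contains every table and has dimension $\binom nk$. This is at most $\binom nd$, because $s\le d\le n-s$.

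*Case $d<s$.* For $|R|\le d$, counting the $d$-sets between $R$ and a team gives

$$\sum_{T\supseteq R,\ |T|=d}z_T=\binom{k-|R|}{d-|R|}z_R.$$

So the $\binom nd$ tables $z_T$ with $|T|=d$ span $\mathcal V$. It remains to show that they are independent, which also gives $\binom nd\le\binom nk$. I show, for all $0\le d\le k$ with $d+k\le n$, that a real function $c$ on the $d$-subsets of an $n$-set vanishes if

$$\sum_{T\subseteq A,\ |T|=d}c(T)=0\qquad\text{for every $k$-set }A. \tag{6}$$

Induct on $d$. For $d=0$, Equation 6 says $c(\varnothing)=0$. For $d\ge1$, fix $i\ne j$. For each $(k-1)$-set $B$ avoiding $i$ and $j$, subtract Equation 6 for $B\cup\{j\}$ from Equation 6 for $B\cup\{i\}$:

$$\sum_{R\subseteq B,\ |R|=d-1}\bigl[c(R\cup\{i\})-c(R\cup\{j\})\bigr]=0.$$

This is Equation 6 for the bracketed function, with parameters $(n-2,k-1,d-1)$. By induction, every bracket vanishes. Hence exchanging one element of a $d$-set never changes $c$. Any two $d$-sets are connected by such exchanges, so $c$ is constant. Equation 6 now reads $\binom kd c=0$, and $c=0$. □

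### A.3 Support design without a gadget

**Theorem 2 (Support design is NP-complete; COVER, Theorem 4).** *Given rational feature rows, two explicit rational policies and a budget $B$, it is NP-complete to decide whether some support of size at most $B$ identifies their contrast. Hardness holds with one deterministic policy and one policy uniform on a listed set of actions, even for worker-indicator features on teams of size at most three.*

**Proof.** By Theorem 1, a proposed support can be checked by solving a rational linear system, so the problem is in NP.

Exact Cover by 3-Sets asks, given a set $X$ of $3m\ge3$ elements and a family of triples in $X$, whether $m$ of the triples partition $X$. It is NP-complete (Garey & Johnson, 1979, problem SP2). Given an instance, take as actions the listed triples, all singletons and the empty team, each with its indicator vector as its features. Let $\pi$ be uniform on the singletons, let $\rho$ choose the empty team, and set $B=m$. The construction takes polynomial time, and $g=\mathbf 1/(3m)$.

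The rows of an exact cover sum to $\mathbf 1$, so they form an identifying support of size $m$. Conversely, teams whose rows span $g$ must cover $X$, since no coordinate of $g$ is zero. If at most $m$ teams of size at most three cover $3m$ elements, they are $m$ disjoint triples. □
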